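# Exact avalanche exponents of independent neurons with a common 1/f drive

Claude

*Autonomous unpublished manuscript*

**Abstract.** The crackling relation $\gamma=(\alpha-1)/(\tau-1)$ between avalanche exponents was proposed as a way to tell critical networks from independent neurons sharing a firing rate. We ask which exponents such neurons have when their common rate fluctuates on all short timescales. We take a rate whose logarithm contains a Gaussian $1/f$ noise, with covariance $g^2\log^+(1/|x|)$ and $0<g<\sqrt2$. When the number $n$ of neurons diverges and the bin size scales as a power of $n$ in an explicit range, we prove that the avalanche law converges, and we compute the three exponents of the limit in closed form. They always satisfy the crackling relation. Across that range of bin sizes, $(\tau,\alpha)$ moves along a line of fixed slope $\gamma=(1+g/\sqrt2)^2$. Every triple obeying the relation with $1<\tau<2$ and $1<\gamma<4$ occurs, including the triple $(3/2,2,2)$ of critical branching.

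## 1. Introduction

Bursts of activity with power-law sizes and durations are among the main arguments for the idea that neuronal networks operate near a phase transition [1]. Since power laws have many possible origins, attention has moved to a finer prediction of the theory of crackling noise [2]. If the size $S$ and duration $T$ have exponents $\tau$ and $\alpha$, and the mean size grows as $T^\gamma$, then

$$\gamma=\frac{\alpha-1}{\tau-1}.\tag{1}$$

Cortical recordings display a regularity that appears to strengthen the argument. The exponents $\tau$ and $\alpha$ vary widely, but they stay close to a line (1) with $\gamma$ around $1.1$–$1.3$ [3, 4].

Touboul and Destexhe [5] introduced a null model for such observations. Guided by Boltzmann's molecular chaos, they replaced the network by independent Poisson neurons with a common random rate. They reported exponents $(\tau,\alpha,\gamma)$ close to $(3/2,2,3/2)$, and suggested that the failure of (1) could separate this regime from criticality. Priesemann and Shriki [6] analyzed quasi-static rates and found approximate power laws with $\gamma=1$. Later simulations showed that exponents fitted to non-critical models can satisfy (1) [7, 8, 4]. Morrell, Nemenman and Sederberg [4] obtained fitted values of $\gamma$ in the experimental range from latent variables, and conjectured that a nonlinear response to these variables was responsible.

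Exact exponents obeying (1) are known in other settings. These include excursions of one-dimensional diffusions [9, 10], where they can vary continuously [9], and hierarchical cascades whose scaling ratios are postulated [11]. For multifractal signals, Bogachev, Eichner and Bunde [12] observed numerically that return intervals follow power laws that depend on the threshold. We know of no proof that the binned spikes of independent neurons, under a drive with no built-in avalanche structure, have asymptotic exponents with $\gamma>1$.

In [5] the statistics were regarded as insensitive to the choice of rate, and the calculation froze the rate during each avalanche. Here we ask what happens when the rate cannot be frozen, because it fluctuates equally in every octave of short timescales. The model remains solvable, and its exponents are set by the extreme values of $1/f$ noise.

## 2. Avalanches of independent neurons with a common rate

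### 2.1 Exponents

Consider $n$ neurons which, given a stationary random rate, fire as independent Poisson processes. Let $Y_k$ be the total number of spikes in the bin $[(k-1)\delta,k\delta)$. We condition on $Y_1=0<Y_2$. The duration $T$ is the number of consecutive nonempty bins starting from bin 2, and the size $S$ is the number of spikes they contain. For an ergodic rate, the law of $(T,S)$ is the long-run histogram of avalanches.

**Definition.** A law of $(T,S)$ has exponents $(\tau,\alpha,\gamma)$ if, as $s,t\to\infty$,

$$P(S=s)=s^{-\tau+o(1)},\qquad P(T=t)=t^{-\alpha+o(1)},\qquad E[S\mid T=t]=t^{\gamma+o(1)}.$$

One half of (1) is automatic: *if $1<\tau<2$, then $\gamma\ge(\alpha-1)/(\tau-1)$.* Otherwise, choose $p$ with $\tau-1<p<\min(1,(\alpha-1)/\gamma)$. Jensen's inequality gives $ES^p\le E\big[E[S\mid T]^p\big]<\infty$, contradicting $p>\tau-1$. The triple $(3/2,2,3/2)$ can therefore describe fits over finite ranges, but not the tails of any law.

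### 2.2 Continuous rates

Suppose that the rate is a stationary process $\rho\ge0$ with continuous paths and mean one. Take the customary bin $\delta=1/n$, the mean interval between spikes of the population. As $n\to\infty$, the counts become independent Poisson variables with common mean $\lambda=\rho(0)$. In this limit,

$$P(T=t)\propto E\big[e^{-2\lambda}(1-e^{-\lambda})^t\big],\qquad t\le E[S\mid T=t]\le t\,E[1+\lambda\mid T=t].$$

If $P(T=t)\ge t^{-K}$, the values $\lambda>K\log t$ contribute $O(1)$ to the last expectation, because $(1+\lambda)e^{-2\lambda}\le e^{-\lambda}$. A power law for durations thus forces $\gamma=1$, in line with [6].

The slow-rate limit of [5] amounts to giving $\lambda$ the Lebesgue measure. Beta integrals then give $P(T=t)=2/((t+1)(t+2))$, as found there up to normalization. The mean size, however, is $(t+2)\sum_{j=2}^{t+1}1/j\sim t\log t$ rather than $t^{3/2}$. We therefore turn to rates that vary within an avalanche.

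### 2.3 Rates with 1/f fluctuations

For $0<\varepsilon\le1$, let $X_\varepsilon$ be the continuous centered stationary Gaussian process with covariance

$$R_\varepsilon(x)=(1-|x|)^++\int_\varepsilon^1\Big(1-\frac{|x|}u\Big)^+\frac{du}u=
\begin{cases}\log(1/\varepsilon)+1-|x|/\varepsilon,&|x|\le\varepsilon,\\ \log^+(1/|x|),&|x|\ge\varepsilon.\end{cases}$$

We couple these processes so that they have independent increments in $\varepsilon$. Their limit $X$ has a $1/f$ spectrum at high frequencies, and no memory beyond one time unit. For $0<g<\sqrt2$, the measures

$$M_\varepsilon(dx)=e^{gX_\varepsilon(x)-g^2R_\varepsilon(0)/2}\,dx$$

form a martingale converging to the Gaussian multiplicative chaos $M=M_0$ [13, 14, 15].

Each neuron now fires with intensity $\rho(x)M_\varepsilon(dx)$, where $\varepsilon\ge0$. The process $\rho$ is as in Section 2.2 and is independent of $X$. It may be constant, or it may be the rectified Ornstein–Uhlenbeck rate of [5], normalized to mean one. Poisson models with fractal lognormal rates have been used before in neuroscience [16].

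We set

$$D=1+\frac{g^2}2,\qquad q=\frac{\sqrt2}g>1,\qquad \xi(p)=Dp-\frac{g^2p^2}2,\qquad \gamma=D+\sqrt2\,g=\Big(1+\frac g{\sqrt2}\Big)^2 .$$

Given $N$, divide $[0,1]$ into equal bins $I_1,\dots,I_N$, and write $m_k=M(I_k)$ and $W=M([0,1])$. For a measure $\mu$ on $[0,1]$, let $H_s(\mu)$ be the probability that $s$ independent points, drawn from $\mu$ normalized, miss $I_1$ and $I_N$ and hit every other bin.

**Theorem.** *Let $0<g<\sqrt2$. Let $n\to\infty$, $\delta\to0$ and $\varepsilon/\delta\to0$, with*

$$\frac{\log n}{\log(1/\delta)}\to\beta\in\Big(1-\frac{g^2}2,\ \gamma\Big).$$

*Put $\theta=(D-\beta)/g^2$, so that $-q<\theta<1$. If $\theta\le0$, assume also that $E\rho(0)^{-q}<\infty$.*

*(a) The law of $(T,S)$ converges in total variation to a probability law that depends only on $g$ and $\theta$:*

$$\mathcal P(t,s)=\frac{N^{\xi(\theta)}}Z\,\frac{\Gamma(s-\theta)}{s!}\,E\big[W^\theta H_s(M)\big],\qquad N=t+2,\tag{2}$$

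*where $Z$ is a normalizing constant.*

*(b) This law has exponents*

$$\boxed{\ \gamma=\Big(1+\frac g{\sqrt2}\Big)^2,\qquad \alpha=1+\Big(1+\frac{\theta g}{\sqrt2}\Big)^2,\qquad \tau=1+\frac{\alpha-1}\gamma.\ }\tag{3}$$

*Moreover, given $T=t$, the ratio $\log S/\log t$ tends to $\gamma$ in probability as $t\to\infty$.*

The following heuristic underlies the proof. The lightest of $N$ bins has mass about $N^{-\gamma}$, so about $N^\gamma$ spikes are needed to fill them all. An input of that strength has weight $N^{\xi(\theta)-\gamma\theta}$. The two end bins must also be among the lightest, which costs a factor $1/N$ for each. This suggests

$$\alpha=2+\gamma\theta-\xi(\theta),\tag{4}$$

which is the value in (3).

## 3. Bin size and the scaling line

**Corollary.** *In the setting of the theorem:*

1. *For fixed $g$, as $\beta$ crosses its range, $(\tau,\alpha)$ sweeps the whole segment $\alpha-1=\gamma(\tau-1)$, $1<\tau<2$. Every triple satisfying (1) with $1<\tau<2$ and $1<\gamma<4$ arises from exactly one pair $(g,\beta)$.*

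2. *The customary bin $\delta=1/n$ is admissible for every $g$ and $\rho$. It gives $\theta=1/2$ and the additional relation*
$$2\sqrt{\alpha-1}=1+\sqrt\gamma .\tag{5}$$

3. *Suppose that $E\rho(0)^{-q}<\infty$, and that $\delta$ is chosen so that the probability of an empty bin stays bounded away from $0$ and $1$. Then $\theta=0$, so $\alpha=2$ and $\tau=1+1/\gamma$. For $g=2-\sqrt2$ the exponents are $(3/2,2,2)$.*

*Proof.* By (3), $\sqrt{\alpha-1}=1+\theta/q$ increases from $0$ to $\sqrt\gamma$ as $\theta$ crosses $(-q,1)$. Also, $g\mapsto\gamma$ is a bijection onto $(1,4)$. This gives the first two items.

For the third, put $L=\log(1/\delta)$. By Section 4.2 with $N=1$, the conditional mean count of a bin has the law of $c$ times a variable with a positive limit. Here $\log c$ is Gaussian, with mean $\log n-DL$ and variance $g^2L$. The assumption forces $\log n-DL=O(\sqrt L)$, so $\beta=D$. ∎

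For example, $\gamma=1.3$ corresponds to $g\approx0.20$. The second item then gives $(\tau,\alpha)\approx(1.88,2.15)$, and the third gives $(1.77,2)$.

## 4. Analytical derivations in the large population limit

Below, $C$ and $a$ denote positive constants. They may depend on $g$, $\theta$ and auxiliary parameters, but not on $N$ or $s$, except in Section 4.2, where $N$ is fixed.

### 4.1 Properties of the drive

We use four standard facts.

* **Moments** [13, 15]. For a bounded interval $I$ of positive length, $EM(I)^p<\infty$ for every real $p<2/g^2=q^2$. Also $M_\varepsilon(I)\to M(I)$ almost surely and in $L^1$.

* **Scaling** [14]. For $\varepsilon\le r\le1$ and $|x|\le1$, we have $R_\varepsilon(rx)=\log(1/r)+R_{\varepsilon/r}(x)$. Hence, as measures on $[0,1]$,
$$M_\varepsilon(r\,\cdot)\overset{\rm law}=r^De^{g\Omega}M_{\varepsilon/r}(\cdot),\tag{6}$$
where $\Omega$ is an independent centered Gaussian variable of variance $\log(1/r)$. In particular $Em_k^p=N^{-\xi(p)}EW^p$, and
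$$Em_k^{-q}=C\,N^{q\gamma-1}.\tag{7}$$

* **Association** [17]. Gaussian vectors with nonnegative covariances are associated. Passing to the limit, an increasing and a decreasing function of $(m_k)$ have nonpositive covariance.

* **Cameron–Martin formula.** Let $U$ be a finite linear combination of variables $X_h(y)$, $h>0$. Weighting the probability by $e^{U-EU^2/2}$ changes the law of $M$ into that of $e^{g\,{\rm Cov}(X(x),U)}M(dx)$.

The next three lemmas are proved in the Appendix.

**Lemma 1.** *For $N\ge3$, $E[W^q(m_1m_N)^{-q}]\le CN^{2(q\gamma-1)}$.*

**Lemma 2.** *Fix $\eta,K>0$ and an integer $J$. For large $N$, with probability at least $1-N^{-K}$, at least $J$ of the masses $m_2,\dots,m_{N-1}$ are at most $N^{-\gamma+\eta}$.*

**Lemma 3.** *Fix $0<\eta<1$. There is $a>0$ such that, for large $N$, the following hold together with probability at least $1/2$:*

* *$W\le1/a$ and $M([1/3,2/3])\ge a$;*
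* *$m_1$ and $m_N$ lie in $[N^{-D-\eta},N^{-D+\eta}]$;*
* *$m_k\ge ak^{-\sqrt2g-2\eta}m_1$ and $m_{N+1-k}\ge ak^{-\sqrt2g-2\eta}m_N$ for all $1\le k\le N$.*

### 4.2 The limit law

Fix $N\ge2$ and a set $A$ of patterns $(y_1,\dots,y_N)$, all with $y_1=0<y_2$. Let $f_A(\lambda)$ be the probability that independent Poisson variables with means $\lambda=(\lambda_k)$ form a pattern in $A$. This function is continuous, and it is at most $\min(\lambda_2,e^{-\lambda_1})$.

Apply (6) with $r=N\delta$. The conditional means of $Y_1,\dots,Y_N$ have the law of $c\,m^{(n)}$, where

$$c=nr^De^{g\Omega},\qquad m_k^{(n)}=\int_{I_k}\rho(rx)\,M_{\varepsilon/r}(dx)\longrightarrow\rho(0)m_k\quad\text{a.s.}$$

Put $L=\log(1/\delta)$, $\ell=\log N$, $V=L-\ell$ and $B=DL-\log n$, so that $B/(g^2L)\to\theta$. The variable $\log c$ is Gaussian with mean $D\ell-B$ and variance $g^2V$. Divide its density by

$$\kappa_n=(2\pi g^2L)^{-1/2}e^{-B^2/(2g^2L)},$$

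which does not depend on $N$. With $z=\log c-D\ell$, the quotient is

$$\sqrt{\frac LV}\,\exp\Big(-\frac{B^2\ell}{2g^2LV}-\frac{Bz}{g^2V}-\frac{z^2}{2g^2V}\Big)\longrightarrow N^{\xi(\theta)}c^{-\theta}.$$

For any $\theta'<\theta<\theta''$, it is eventually bounded by $C(c^{-\theta'}+c^{-\theta''})$, uniformly in $c$.

We always have $Ef_A(cm^{(n)})\le\min(c,1)$, which provides domination when $0<\theta<1$. When $\theta\le0$, we also use $e^{-x}\le Cx^{-q}$. Jensen's inequality, applied to the average of $\rho$ and to the martingale $M_{\varepsilon/r}$, gives

$$Ef_A(cm^{(n)})\le Cc^{-q}\,E\rho(0)^{-q}\,Em_1^{-q}.$$

This suffices because $\theta>-q$. Dominated convergence and the substitution $c\to c/\rho(0)$ now yield

$$\frac{P(A)}{\kappa_n}\to E[\rho(0)^\theta;\rho(0)>0]\;\Phi(A),\qquad \Phi(A)=N^{\xi(\theta)}\int_0^\infty Ef_A(cm)\,\frac{dc}{c^{1+\theta}}.\tag{8}$$

The first factor is positive and finite. So is $Z$, defined as the value of $\Phi$ for $N=2$ and $A=\{y_1=0<y_2\}$. Conditional probabilities therefore converge to $\Phi(A)/Z$.

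Take $N=t+2$, and write $f_s(c)=f_A(cm)$ for the event $\{T=t,S=s\}$. With ${\rm Po}(s;\lambda)=e^{-\lambda}\lambda^s/s!$, we have $f_s(c)={\rm Po}(s;cW)H_s(M)$. Formula (2) follows from

$$\int_0^\infty{\rm Po}(s;cw)\,\frac{dc}{c^{1+p}}=w^p\,\frac{\Gamma(s-p)}{s!},\qquad s>p.\tag{9}$$

For fixed $p$ and $s\ge\max(1,p+1)$, the right side is comparable to $w^ps^{-1-p}$.

It remains to show that no mass escapes to infinity. Apply (8) to $\{T\ge t\}$, with $N=t+1$. Split the integral at

$$c_*=N^{\gamma-\eta},$$

where $\eta>0$ is small. Above $c_*$, the bound $f_A\le C(cm_1)^{-q}$, together with (7) and (4), gives a contribution at most

$$CN^{\xi(\theta)}c_*^{-\theta-q}N^{q\gamma-1}=CN^{1-\alpha+\eta(\theta+q)}.$$

This tends to zero for small $\eta$, since $\alpha>1$.

Below $c_*$, use Lemma 2 with $\eta/2$. On its event, $f_A\le cN^{-(J-1)\eta/2}$, since each of the $J$ light bins must be nonempty. Off its event, $f_A\le cW$. Hölder's inequality then gives $Ef_A\le CcN^{-K}$ for any $K$. As $\theta<1$, this part also tends to zero.

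Thus $\mathcal P$ has total mass one, and Scheffé's lemma proves (a).

### 4.3 Upper bounds

**Proposition 1.** *For all $0<\eta<1$ and $K>0$ there is $C$ such that, for $s\ge t\ge1$,*

$$\mathcal P(t,s)\le C\,t^{-\alpha+q\gamma+\eta}\,s^{-1-q},\tag{10}$$

$$\mathcal P(t,s)\le C\,t^{-K}\qquad\text{if }s\le t^{\gamma-\eta}.\tag{11}$$

*Proof.* We may assume $s\ge q+1$, as only finitely many pairs are excluded. Let $N=t+2$ and $W'=m_2+\dots+m_{N-1}$. We have

$$f_s(c)\le e^{-c(m_1+m_N)}\,{\rm Po}(s;cW').\tag{12}$$

For $J\le s$ distinct interior bins $k_1,\dots,k_J$, we also have

$$f_s(c)\le\Big(\prod_{i\le J}cm_{k_i}\Big)\,{\rm Po}(s-J;cW').\tag{13}$$

Indeed, the right side is the expectation of the product of these $J$ counts on the event that the interior counts sum to $s$. Split the integral (8) at $c_*$, and write accordingly $\mathcal P=\mathcal P_-+\mathcal P_+$.

*Weak input.* For $c\le c_*$, we have $c^{-1-\theta}\le N^{8q}c^{-1-q}$. On the event of Lemma 2, applied with $\eta/2$, the product in (13) is at most $N^{-J\eta/2}$. Off that event we use (12), and Hölder's inequality for $W^q$, which is allowed since $q<q^2$. Integrating with (9) for $p=q$, we obtain for any $K$

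$$\mathcal P_-(t,s)\le CN^{-K}s^{-1-q}.$$

This argument needs $t$ large. For the finitely many other values of $t$, the bound follows directly from (12) and (9).

*Strong input.* For $c\ge c_*$, use $e^{-c(m_1+m_N)}\le Cc^{-2q}(m_1m_N)^{-q}$. Since $\theta+q>0$, we have $c^{-1-\theta-2q}\le c_*^{-\theta-q}c^{-1-q}$. By (12), (9) and Lemma 1,

$$\mathcal P_+(t,s)\le CN^{\xi(\theta)}c_*^{-\theta-q}N^{2(q\gamma-1)}s^{-1-q}=CN^{-\alpha+q\gamma+\eta(\theta+q)}s^{-1-q}.$$

As $\eta$ is arbitrary, this proves (10).

Finally, for $J>q$ and $c\ge c_*$, we have $c^{-1-\theta}\le c_*^{-\theta-J}c^{J-1}$. Applying (9) with $p=-J$ gives

$$\mathcal P_+(t,s)\le CN^{\xi(\theta)}c_*^{-\theta}\,(s/c_*)^J\,E(W')^{-J}.$$

The last factor is bounded, because $W'\ge M([1/3,2/3])$. If $s\le N^{\gamma-2\eta}$, then $(s/c_*)^J\le N^{-J\eta}$. Taking $J$ large and renaming $\eta$ proves (11). ∎

### 4.4 A lower bound

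**Proposition 2.** *There is $C_0$, depending only on $g$ and $\theta$, with the following property. For $0<\eta<1/10$ and all large $N=t+2$,*

$$\mathcal P(t,s)\ge N^{-\alpha-\gamma-C_0\eta}\qquad\text{whenever }N^{\gamma+5\eta}\le s\le N^{\gamma+6\eta}.$$

*Proof.* We lower a typical drive near both ends of the interval, by amounts adjusted to $s$.

*Choice of the shift.* Let $\ell=\log N$. On the event of Lemma 3, each of $\lfloor\log m_1\rfloor$ and $\lfloor\log m_N\rfloor$ takes at most $2\eta\ell+2$ values. There is therefore a sub-event $F$, with $P(F)\ge\ell^{-2}$, on which they equal deterministic integers $j_1$ and $j_2$. Define $b_1,b_2$ by $N^{-gb_i}e^{j_i}=1/s$. For large $N$,

$$\sqrt2\,g+3\eta\le gb_i\le\sqrt2\,g+7\eta .$$

Let $U=-b_1X_{1/N}(0)-b_2X_{1/N}(1)$, whose variance is $v=(b_1^2+b_2^2)(1+\ell)$. The associated Cameron–Martin factor is

$$w(x)=\exp\big(-gb_1R_{1/N}(x)-gb_2R_{1/N}(1-x)\big)\le1.$$

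On $I_k$ it is comparable to $(k/N)^{gb_1}\big((N+1-k)/N\big)^{gb_2}$.

Consequently, on $F$, the measure $wM$ belongs to the set $\mathcal A$ of measures $\mu$ satisfying, for a suitable $a>0$,

$$a\le\mu([0,1])\le\frac1a,\qquad s\mu(I_1),\ s\mu(I_N)\le\frac1a,\qquad s\mu(I_k)\ge a\min(k,N+1-k)^\eta\ \text{ for all }k.$$

*Filling the bins.* Let $\mu\in\mathcal A$. The $s$ points all miss the end bins with probability at least $(1-2/(a^2s))^s$, which is bounded below. Given this, each point falls in an interior bin $I_k$ with probability at least $a^2\min(k,N+1-k)^\eta/s$.

A Poisson number of such points, of mean $s/2$, hits all interior bins with probability at least

$$\prod_{k\ge1}\big(1-e^{-a^2k^\eta/2}\big)^2>0.$$

That Poisson number exceeds $s$ with probability tending to zero. Hence $H_s(\mu)$ is bounded below on $\mathcal A$, uniformly for large $N$.

*Cost of the shift.* By the Cameron–Martin formula and Hölder's inequality with exponent $1+\eta$,

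$$\ell^{-2}\le P(wM\in\mathcal A)=E\big[e^{U-v/2};M\in\mathcal A\big]\le e^{\eta v/2}\,P(M\in\mathcal A)^{\eta/(1+\eta)}.$$

Since $b_i\le\sqrt2+7\eta/g$, we obtain $P(M\in\mathcal A)\ge N^{-2-O(\eta)}$ for large $N$. Formula (2) then gives

$$\mathcal P(t,s)\ge N^{\xi(\theta)}s^{-1-\theta}N^{-2-O(\eta)},$$

and (4) concludes the proof. ∎

### 4.5 The exponents

We now prove (b). All probabilities refer to $\mathcal P$, and $\eta>0$ is arbitrarily small.

*Durations.* By (11), sizes $s\le t^{\gamma-\eta}$ contribute less than any power of $t$. Summing (10) over larger sizes gives $P(T=t)\le t^{-\alpha+O(\eta)}$. Summing Proposition 2 over $s$ gives the matching lower bound.

*Size at a given duration.* Since $q>1$, the same splitting gives $E[S;T=t]\le t^{\gamma-\alpha+O(\eta)}$. By (11) and the estimate for durations, $P(S\le t^{\gamma-\eta}\mid T=t)\to0$. Hence $E[S\mid T=t]=t^{\gamma+o(1)}$. Markov's inequality completes the convergence of $\log S/\log t$.

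*Sizes.* By (11), durations $t>s^{1/(\gamma-\eta)}$ contribute less than any power of $s$. As $q\gamma>\gamma>\alpha-1$, summing (10) over the remaining durations gives

$$P(S=s)\le Cs^{-1-q+(1-\alpha+q\gamma+\eta)/(\gamma-\eta)}=Cs^{-\tau+O(\eta)}.$$

Conversely, Proposition 2 applies to every $N$ between $s^{1/(\gamma+6\eta)}$ and $s^{1/(\gamma+5\eta)}$. There are at least $s^{1/\gamma-O(\eta)}$ such values, and each contributes at least $s^{-(\alpha+\gamma)/\gamma-O(\eta)}$. Thus $P(S=s)\ge s^{-\tau-O(\eta)}$, and the theorem is proved. ∎

## 5. Discussion

For independent neurons under the $1/f$ drive of Section 2.3, in the limit and range of bin sizes of the theorem, we have established the following.

(i) The avalanche law has an explicit limit, with power-law tails and $\gamma>1$. The limit does not depend on the continuous modulation $\rho$.

(ii) The crackling relation holds exactly on an open set of parameters. It is known to follow when size is concentrated given duration [8]. That concentration is not evident for a multifractal drive, and Proposition 1 supplies it.

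(iii) The slope $\gamma$ depends only on the strength of the noise. The position on the line also depends on the analysis, through $\log n/\log(1/\delta)$.

Neither the relation (1), nor a line of exponents, nor the values $(3/2,2,2)$ can therefore prove that the recorded neurons interact. Increasing the number of neurons does not remove this ambiguity. The model is nevertheless falsifiable, since with the customary bin it predicts (5). It also predicts that an added spike has no effect, so it can be tested by perturbation, as advocated in [6].

These results have limits. We let $n\to\infty$ before $t\to\infty$, and the expansion in Section 4.2 has corrections of relative order $\log t/\log(1/\delta)$, so convergence should be slow. The exponents leave subpolynomial factors undetermined. We have treated one covariance, and have not addressed the collapse of avalanche shapes or values $\tau\ge2$. Finally, the drive is itself scale invariant below its correlation time. We make no claim about its origin, or about whether the cortex is critical.

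## Appendix: Estimates on the drive

For $0<r\le1$, write $M=G_rM^r$. Here $G_r=e^{gX_r-g^2R_r(0)/2}$, and $M^r$ is the chaos of $X-X_r$. The two factors are independent, and $M^r(I)=E[M(I)\mid X-X_r]$.

The covariance of $X-X_r$ is $\int_0^r(1-|x|/u)^+\,du/u$. The restrictions of $M^r$ to intervals at mutual distance at least $r$ are therefore independent, and $M^r(r\,\cdot)$ has the law of $rM^1(\cdot)$. For fixed $r$, the infimum of $G_r$ on $[0,1]$ has all negative moments, by Fernique's theorem.

**Proof of Lemma 1.** By association, the expectation is at most $EW^q\,E(m_1m_N)^{-q}$, and $EW^q<\infty$. Take $r=1/3$, and use $m_k\ge M^r(I_k)\inf_{[0,1]}G_r$. The variables $M^r(I_1)$, $M^r(I_N)$ and $\inf_{[0,1]}G_r$ are independent. Conditional Jensen gives $EM^r(I_k)^{-q}\le Em_k^{-q}$, and (7) concludes. ∎

**Proof of Lemma 2.** The first step is the usual thick-point argument [13, 15]. The second amplifies its probability over independent blocks, as in the study of entropic repulsion [18]. We may assume $\eta<1$.

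*Step 1.* For every $\eta>0$, with probability tending to one as $h\to0$, some $x\in[1/3,2/3]$ satisfies

$$M([x-h,x+h])\le h^{\gamma-\eta}.\tag{14}$$

To see this, choose $0<b<\sqrt2$ with $D+gb>\gamma-\eta$. On $[1/3,2/3]$, define

$$\nu_h(dx)=e^{-bX_h(x)-b^2R_h(0)/2}\,dx.$$

Its total mass converges almost surely to a positive limit.

Since $R_h\ge\log(1/h)$ on $[-h,h]$, the Cameron–Martin formula bounds the expected $\nu_h$-mass of the points violating (14) by

$$P\big(h^{gb}M([0,2h])>h^{\gamma-\eta}\big).$$

This tends to zero, because $M([0,2h])=h^{D+o(1)}$ in probability by (6). The claim follows. It also holds for $M^1=M/G_1$, since $G_1$ is continuous and positive.

*Step 2.* Choose $p\ge1$ with $p\eta/2\ge K+2$. Set $\kappa=\min(\eta/16,p^{-2})$ and $r=N^{-\kappa}$. The interval $[0,1]$ contains at least $1/(3r)$ blocks $[2ir,(2i+1)r]$, and the restrictions of $M^r$ to these blocks are independent.

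Apply Step 1 in each block, with $h=1/(Nr)$ and $\eta/4$. For large $N$, with probability at least $1/2$, a given block contains an interior bin $I_k$ with

$$M^r(I_k)\le rh^{\gamma-\eta/4}\le N^{-\gamma+\eta/2}.$$

Except with probability $e^{-aN^\kappa}$, we can thus select $J$ such bins, as a function of $M^r$ alone.

Given $M^r$, the ratio $m_k/M^r(I_k)$ is an average of $G_r$. By Jensen's inequality, its conditional $p$th moment is at most

$$EG_r(0)^p\le(e/r)^{p^2}\le e^{p^2}N.$$

It therefore exceeds $N^{\eta/2}$ with probability at most $CN^{-K-1}$. A union bound over the $J$ selected bins finishes the proof. ∎

**Proof of Lemma 3.** The first condition has probability close to one for small $a$. The second has probability tending to one, by (6).

For the third, consider the partition of $[0,1]$ into $N'$ bins, with masses $m'_k$. Let $0<u<1$ and $p=\eta/2$. By (7), a union bound and Markov's inequality,

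$$P\big(\min_km'_k\le u\,(N')^{-\gamma-\eta}\big)\le Cu^q(N')^{-q\eta},$$

$$P\big(m'_1\ge u^{-1}(N')^{-D+\eta}\big)\le Cu^p(N')^{-p\eta/2}.$$

For $N'\le N$, scaling by $r=N'/N$ shows that $(m_k/m_1)_{k\le N'}$ has the law of $(m'_k/m'_1)_{k\le N'}$. Hence

$$\min_{k\le N'}\frac{m_k}{m_1}\ge u^2(N')^{-\sqrt2g-2\eta},$$

except with probability $Cu^p(N')^{-p\eta/2}$.

Sum these failure probabilities over $N'=N$ and the powers of two below $N$. The total is at most $Cu^p$, uniformly in $N$. Every $k\le N$ satisfies $k\le N'\le2k$ for one of these values. Taking $u$ small proves the bound relative to $m_1$, and reflection gives the bound relative to $m_N$. ∎
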